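# Optimized Projections for Compressed Sensing without Bad Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections $P\in\mathbb R^{m\times d}$ for Compressed Sensing are commonly designed by local minimization of the mutual coherence $\mu(PD)$, where $D\in\mathbb R^{d\times n}$ is a given dictionary. Lu, Li and Lin proposed a smoothed coherence objective and asked when the computed solution is globally optimal. We show that their objective has local minima of coherence at least $1/3$ on instances whose optimum is $O(m^{-1/2})$. We then construct a smoothing without this defect. For every dictionary with $m\le n\le m^2/16$, every second-order stationary point of the new objective has coherence within $26\sqrt{\ln(16n/m)/m}$ of the global optimum. For $2m\le n=O(m)$, all local minima are therefore optimal up to a constant factor, whereas random projections can lose a factor $\sqrt{\ln n}$. We give a deterministic descent method with an iteration bound. The same technique yields an objective all of whose local minima are Johnson–Lindenstrauss embeddings of the sharp dimension.

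## 1. Introduction

In Compressed Sensing (CS), a signal $x=D\alpha$ that is sparse in a dictionary $D=[d_1,\dots,d_n]\in\mathbb R^{d\times n}$ is observed through $Px$, where $P\in\mathbb R^{m\times d}$. We assume throughout that $D$ has full row rank and no zero column. A matrix $P$ with $d$ columns is *admissible* if $Pd_i\ne0$ for all $i$.

**Definition 1.** The mutual coherence of a matrix $M$ with nonzero columns $M_i$ is
$$\mu(M)=\max_{i\ne j}\frac{|\langle M_i,M_j\rangle|}{\|M_i\|\,\|M_j\|}.$$

Basis Pursuit and Orthogonal Matching Pursuit recover $\alpha$ whenever it has fewer than $\frac12(1+1/\mu(PD))$ nonzero entries [1, 2]. This led Elad [3] to choose $P$ by optimization. Write $\mu_m(D)$ for the infimum of $\mu(PD)$ over admissible $P$ with $m$ rows. For $n\ge m$, the Welch bound [4] states that
$$\mu_m(D)\ge\sqrt{\frac{n-m}{m(n-1)}}.\tag{1}$$

If $D$ is orthonormal and $n/m$ is fixed, a Gaussian $P$ has coherence $(2+o(1))\sqrt{\ln n/m}$ [5]. In this regime optimization can gain at most a factor of order $\sqrt{\ln n}$. A guarantee for a local method explains such a gain only if the guarantee is free of that factor.

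**Definition 2.** A *second-order stationary point* (SOSP) of a $C^2$ function is a point where the gradient vanishes and the Hessian is positive semidefinite.

Every local minimizer is an SOSP. Our aim is a coherence objective whose SOSPs are all nearly optimal.

### 1.1. Related Work

#### 1.1.1. The Algorithm of Lu, Li and Lin

The early methods [3, 6, 7] minimize surrogates of the coherence. The Direct Mutual Coherence Minimization (DMCM) model of Lu, Li and Lin [8] instead minimizes
$$f_\rho(M)=\max_{\|V\|_1\le1}\ \langle M^TM-I,V\rangle-\frac\rho2\|V\|_F^2\tag{2}$$
over matrices with unit columns, where $\|V\|_1=\sum|V_{ij}|$. Thus $f_0=\mu$, and $\rho>0$ is a smoothing parameter that is lowered gradually. Their projection model, DMCM-P, adds the penalty $\|M-PD\|_F^2/(2\beta)$.

Their analysis concerns convergence to a critical point. It does not bound the coherence of that point, and they leave global optimality as an open question. For the simpler squared loss, even global minimizers can have coherence one [9].

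#### 1.1.2. The Method of Burer and Monteiro

Optimizing over $P$ in place of $P^TP$ is a Burer–Monteiro factorization [10]. For smooth semidefinite programs with $N$ constraints and generic cost, all SOSPs are optimal once $m(m+1)/2>N$ [11]. Genericity cannot be dropped [12]. At smaller rank, SOSPs are approximately optimal for linear objectives with diagonal constraints [13].

These results do not cover coherence. It is a maximum of about $n^2$ terms, so the rank condition would require $m$ to be about $n$ or larger.

#### 1.1.3. The Algorithms of Tsikouras et al. and of Jain

Tsikouras, Caramanis and Tzamos [14] showed that the Johnson–Lindenstrauss distortion has bad local minima. By optimizing over Gaussian distributions of matrices, they reach distortion $O(\sqrt{\ln n/m})$. This matches the guarantee for random projections but does not improve on it.

Jain [15] recently proved that distortion $O(\sqrt{\ln(2+n/m)/m})$ is achievable, as conjectured by Larsen and Nelson [16]. His randomized construction halves the rank repeatedly. It already implies that projections of the quality obtained here *exist*. It gives no information about local minima.

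### 1.2. Contributions

First, we show that DMCM has a continuous branch of local minima whose coherence exceeds the optimum by a factor of order $\sqrt m$ (Theorem 1). Second, we construct a smooth objective whose SOSPs all have coherence at most $\mu_m(D)+26\sqrt{\ln(16n/m)/m}$ (Theorem 2). This is the main result. It assumes nothing about the randomness, genericity or conditioning of $D$. Third, we give a descent method (Theorem 3) and the corresponding theorem for distances (Theorem 4).

We borrow three ideas. A rank-deficient SOSP supplies a dual certificate [10, 11]. Inverse-power barriers, and moves that freeze the few tightest constraints, come from discrepancy theory [17, 18, 19]. Sharing the cost of a pair between its endpoints resembles the dual of the densest subgraph linear program [20]. The new steps are a penalty on half of the rows, which forces rank deficiency far below the threshold of [11], and a form of cost sharing that makes the certificate independent of the column norms.

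## 2. Bad Local Minima in Low Coherence Matrix Construction

We first consider (2) without a dictionary.

**Theorem 1.** *Let $m\ge3$ and $n=2m-2$. There is a continuous family $M_\rho\in\mathbb R^{m\times n}$, $0\le\rho<n$, such that $\mu(M_\rho)\ge1/3$ and $M_\rho$ is a local minimizer of $f_\rho$ among matrices with unit columns. It is strict up to orthogonal transformations of $\mathbb R^m$.*

All theorems are proved in the Appendix. The matrix $M_0$ is the classical system of $2m-2$ equiangular lines with inner products $\pm1/3$ [21]. In comparison, any $n$ vectors from the union of the standard and discrete cosine bases have coherence at most $\sqrt{2/m}$.

For invertible $D$, the pair $(M_\rho,M_\rho D^{-1})$ is a local minimizer of DMCM-P for every $\beta>0$. Since the branch continues to $\rho=0$, lowering $\rho$ and $\beta$ does not remove it. We therefore change the objective.

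## 3. Near-Optimal Projection by Local Minimization

Fix the parameters
$$\sigma=\sqrt{\frac{\ln(16n/m)}m},\qquad q=2\ln\frac{16n}m,\qquad\tau=10\sigma.\tag{3}$$
Let $P_1$ consist of the first $r=\lceil m/2\rceil$ rows of $P$, and $P_2$ of the remaining $k=\lfloor m/2\rfloor$ rows. For admissible $P$ put
$$c_{ij}=\frac{\langle Pd_i,Pd_j\rangle}{\|Pd_i\|\,\|Pd_j\|},\qquad\theta_i=\frac{\|P_2d_i\|^2}{\|Pd_i\|^2}\in[0,1].$$
The objective is built in three steps.

1. *Charge for the second block.* For each index $a=(i,j,s)$ with $i<j$ and $s=\pm1$, set
$$y_a=s\,c_{ij}+4\sigma(\theta_i+\theta_j).$$

2. *Put a barrier at a common level.* Introduce a variable $t>\max_ay_a$, so that $\mu(PD)<t$. Set
$$u_a=t-y_a,\qquad b_a=\frac{\tau}{u_a},\qquad\varphi_{ij}=\varphi_{ji}=1+b_{(i,j,1)}^q+b_{(i,j,-1)}^q.$$

3. *Share each cost between two columns.* Introduce real variables $\pi_{ij}$ for $i<j$, and let $\pi_{ji}=1-\pi_{ij}$. The load of column $i$ is
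$$L_i=\frac1n\sum_{j\ne i}\pi_{ij}^2\varphi_{ij}.$$

For $\eta\ge0$, our model is
$$\min_{P,t,\pi}\ F_\eta(P,t,\pi)=t+\frac\tau3\sum_{i=1}^n(L_i-3)_+^3+\eta R(P),\tag{4}$$
where $(\cdot)_+$ denotes the positive part and
$$R(P)=\sum_{i=1}^n\Big(\frac{\theta_i}2+\|Pd_i\|^2-\ln\|Pd_i\|^2\Big).$$

The function $F_\eta$ is $C^2$ on its open domain. Like the coherence, $F_0$ does not change when the columns of $D$ are rescaled, and its infimum need not be attained. The optional term $\eta R$ ensures that a minimizer exists. Its effect is measured by
$$\chi(P_*)=\frac{\|P_*D\|_F^2}{\min_i\|P_*d_i\|^2}.$$

**Theorem 2 (All SOSPs are nearly optimal).** *Let $m\le n\le m^2/16$ and $\eta\ge0$, and let $(P,t,\pi)$ be an SOSP of $F_\eta$. Then for every admissible $P_*$, with any number of rows,*
$$\mu(PD)\le\mu(P_*D)+26\sigma+\eta n\chi(P_*).$$
*In particular, every SOSP of $F_0$ satisfies*
$$\mu(PD)\le\mu_m(D)+26\sqrt{\frac{\ln(16n/m)}m}.\tag{5}$$

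Each of the three steps has a role in the proof. The barrier leaves only a small multiple of $m^2$ constraints nearly tight. The charge then forces $P_2$ to lose rank, since otherwise there would be a direction of negative curvature in $P_1$. This gives a dual certificate. Finally, cost sharing ensures that each column carrying dual weight has average slack at most $\tau$. Because this holds column by column, we can compare with a $P_*$ whose column norms are unrelated to those of $P$.

To solve (4), we measure steps at $X=(P,t,\pi)$ in the norm
$$\|(U,t',\pi')\|_X^2=\sum_i\frac{\|Ud_i\|^2}{\|Pd_i\|^2}+t'^2+\sum_{i<j}\pi_{ij}'^2.$$
Gradients, unit vectors and Hessian eigenvalues in Algorithm 1 refer to this norm.

> **Algorithm 1.** Descent for (4).
>
> **Initialize:** any admissible $P$, $t=1+18\sigma$, $\pi_{ij}=1/2$, and constants $\xi,\Lambda>0$.
>
> **Repeat:**
> 1. If the gradient has norm greater than $\xi$, let $v$ be the unit vector opposite to it.
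> 2. Otherwise, if the Hessian has an eigenvalue below $-\xi$, let $v$ be a corresponding unit eigenvector with nonpositive directional derivative.
> 3. If neither case holds, return $P$. Otherwise set $X\leftarrow X+(\xi/\Lambda)v$.

**Theorem 3.** *Let $m\le n\le m^2/16$ and $0<\eta\le1$. Then $F_\eta$ attains its minimum. Let $X_0$ be the initial point and $\Gamma=n+1/\eta+F_\eta(X_0)$. There are absolute constants $C_1,C_2$ such that Algorithm 1, with $\Lambda=\Gamma^{C_1}$ and $\xi=\Gamma^{-C_2}$, stops after at most $3\Gamma\Lambda^2/\xi^3$ steps. For every admissible $P_*$, its output satisfies*
$$\mu(PD)\le\mu(P_*D)+26\sigma+4\eta n\chi(P_*).$$

The ideal model in [8] requires $PD$ to have unit columns, and every such projection has $\chi=n$. With $\eta=\sigma/(4n^2)$, Algorithm 1 therefore comes within $27\sigma$ of the global optimum of that model. The number of steps is polynomial in $n$ and the initial objective value.

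## 4. Comparison with Optimal and Random Projections

### 4.1. Mutual Coherence

For $n\ge2m$, (1) gives $\mu_m(D)\ge(2m)^{-1/2}$. Combining this with (5) gives the following.

**Corollary 1.** *If $2m\le n\le m^2/16$, every SOSP of $F_0$ satisfies*
$$\mu(PD)\le\Big(1+37\sqrt{\ln(16n/m)}\Big)\,\mu_m(D).$$

For bounded $n/m$, the sparsity level certified by coherence at any local minimum is thus within a constant factor of the best that any projection can certify. If $D$ is invertible, we may take $P_*=D^{-1}$. Every SOSP then has coherence $O(m^{-1/2})$, which is the order of the Welch bound. For orthonormal $D$ this improves on a Gaussian projection by a factor of order $\sqrt{\ln n}$.

### 4.2. Distortion

For distances, cost sharing is unnecessary and there is no upper limit on $n$. Let $p_1,\dots,p_n$ be distinct points. After restricting to a subspace, assume that their differences span $\mathbb R^d$. For the $N=n(n-1)$ indices $a=(i,j,s)$, put
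$$v_a=\frac{p_i-p_j}{\|p_i-p_j\|},\qquad y_a=s(\|Pv_a\|^2-1)+24\sigma\|P_2v_a\|^2.$$
With the parameters (3), define for $t>\max_ay_a$
$$J(P,t)=t+\frac\tau{qN}\sum_a\Big(\frac\tau{t-y_a}\Big)^q.$$

**Theorem 4.** *Let $2\le m\le n$. The function $J$ attains its minimum, and every SOSP of $J$ satisfies $\big|\|Pv_a\|^2-1\big|\le34\sigma$ for all $a$.*

Thus all local minima have error at most $\varepsilon$ once $m\ge C\varepsilon^{-2}\ln(2+\varepsilon^2n)$, for an absolute constant $C$. Apart from the trivial bound $\min(d,n-1)$, this order of dimension is necessary even for nonlinear maps [16, 22]. Applying Theorem 4 to a global minimizer also gives a new proof of Jain's theorem [15].

## 5. Conclusions

The quality of local coherence minimization depends on the smoothing. The quadratic smoothing of DMCM has local minima that are worse than the optimum by a factor of order $\sqrt m$. For the objective (4), all SOSPs are within $26\sigma$ of the optimum, for every dictionary with $m\le n\le m^2/16$.

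Some limitations remain. The guarantees are approximate, and we do not claim exact global optimality. The constants are not optimized, so (5) is informative only when $m$ is in the thousands or larger, and we have not tested the method numerically. We also do not know whether an analogue of (5) holds for $n\gg m^2$.

## Appendix

We begin with two lemmas. Let $g(P)=\mathcal G(P_1^TP_1,P_2^TP_2)$, where $\mathcal G$ is a $C^2$ function of two symmetric matrices. At the point considered, let $S_l$ be the gradient of $\mathcal G$ in its $l$-th argument, and let $H_l[\cdot]$ be the corresponding Hessian quadratic form. Then $\nabla_{P_l}g=2P_lS_l$. The second derivative of $g$ along a perturbation $U$ of $P_l$ alone is
$$H_l[P_l^TU+U^TP_l]+2\operatorname{tr}(US_lU^T).\tag{6}$$

**Lemma 1.** *Suppose that $B\succeq0$, $0\le\xi<\gamma/2$, and the following hold.*

*(a) $S_2-S_1\succeq B+\gamma I$.*

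*(b) There are a subspace $\mathcal L\subseteq\mathbb R^{r\times d}$ of codimension at most $2rk/3$ and matrices $V_a$ with $\sum_aV_a^TV_a\preceq\frac m3B$, such that*
$$H_1[P_1^TU+U^TP_1]\le\sum_a\langle V_a,U\rangle^2\quad\text{for all }U\in\mathcal L.$$

*(c) $\|\nabla g\|_F\le\xi$ and $\nabla^2g\succeq-\xi I$.*

*Then $S_2\succeq-(\xi/2+2\|H_2\|\xi^2/\gamma^2)I$. In particular, $S_2\succeq0$ if $\xi=0$.*

**Proof.** We first show that $S_2$ has fewer than $k$ eigenvalues at most $\gamma/2$. Suppose instead that $S_2\preceq\frac\gamma2I$ on a $k$-dimensional subspace. Put $C=B+\frac\gamma4I\succ0$. By (a), $S_1\preceq-C-\frac\gamma4I$ as quadratic forms on that subspace. Choose $Y\in\mathbb R^{d\times k}$ whose columns span it and satisfy $Y^TCY=I$.

The matrices $Z\in\mathbb R^{r\times k}$ with $ZY^T\in\mathcal L$ form a space of dimension at least $rk/3$. For an orthonormal basis $(Z_l)$ of this space, Bessel's inequality gives
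$$\sum_l\sum_a\langle V_a,Z_lY^T\rangle^2\le\sum_a\|V_aY\|_F^2\le\frac{mk}3.$$
Hence some $U=Z_lY^T\ne0$ has $\sum_a\langle V_a,U\rangle^2\le m/r\le2$. Since $\operatorname{tr}(UCU^T)=1$, expression (6) is at most $2-2-\frac\gamma2\|U\|_F^2$. This contradicts (c).

As $P_2$ has $k$ rows, there is now a unit vector $z\in\mathbb R^k$ such that $p=P_2^Tz$ is orthogonal to all eigenvectors of $S_2$ with eigenvalue at most $\gamma/2$. Then
$$\tfrac\gamma2\|p\|\le\|S_2p\|\le\|P_2S_2\|_F\le\xi/2,$$
so $\|p\|\le\xi/\gamma$. For any unit vector $v$, perturb $P_2$ by $zv^T$. By (6) and (c),
$$-\xi\le H_2[pv^T+vp^T]+2v^TS_2v\le4\|H_2\|\xi^2/\gamma^2+2v^TS_2v.\qquad\blacksquare$$

We will use one numerical estimate twice. Since $q=2m\sigma^2\ge2\ln16$, we have $e(q+1)\le3.25q$. Therefore
$$b_a\le e\quad\Longrightarrow\quad\frac{q+1}{u_a}\le\kappa:=0.65\,m\sigma.\tag{7}$$

Now fix a point $(P,t,\pi)$ in the domain of $F_\eta$ and take $g=F_\eta(\cdot,t,\pi)$. Define
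$$x_i=(L_i-3)_+^2,\qquad z_{ij}=x_i\pi_{ij}^2+x_j\pi_{ji}^2,\qquad\omega_a=\frac{\partial F_\eta}{\partial y_a}=\frac qn\,z_{ij}b_a^{q+1}\ge0.$$
Write $a\ni i$ if $i$ is one of the two columns in $a$. Put
$$W_i=\sum_{a\ni i}\omega_a,\qquad\bar d_i=\frac{d_i}{\|Pd_i\|},\qquad B_0=\sum_iW_i\bar d_i\bar d_i^T.$$
The vectors $\bar d_i$ are held fixed when we differentiate. With $h_{ij}=x_i\pi_{ij}-x_j\pi_{ji}$, direct calculation gives
$$\frac{\partial F_\eta}{\partial t}=1-\sum_a\omega_a,\qquad\frac{\partial F_\eta}{\partial\pi_{ij}}=\frac{2\tau}n\varphi_{ij}h_{ij},\qquad(x_i+x_j)z_{ij}=x_ix_j+h_{ij}^2.\tag{8}$$
A stationary point therefore satisfies the following conditions with $\delta=0$:
$$\Big|\sum_a\omega_a-1\Big|\le\delta,\qquad z_{ij}\le\min(x_i,x_j)+\delta\quad(i\ne j).\tag{9}$$

**Lemma 2.** *Let $m\le n\le m^2/16$, and suppose that (9) holds with $0\le\delta\le1/2$. Then:*

*(i) $S_2-S_1=4\sigma B_0+\frac\eta2\sum_i\bar d_i\bar d_i^T$.*

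*(ii) Condition (b) of Lemma 1 holds with $B=3.9\,\sigma B_0$.*

*(iii) For admissible $P_*$ and $\lambda_i=\|P_*\bar d_i\|^2$,*
$$\langle S_2,P_*^TP_*\rangle\le\big(\mu(P_*D)+26\sigma-t\big)\sum_i\frac{\lambda_iW_i}2+\frac{3\tau\delta-\eta}2\sum_i\lambda_i+\eta\|P_*D\|_F^2.$$

**Proof.** The weighted AM–GM inequality gives $q(b^{q+1}-b^q)\ge b^q-1$ for $b>0$. Also $x_i\pi_{ij}^2\le z_{ij}\le x_i+\delta$. Hence, for every column $i$,
$$\sum_{a\ni i}\omega_a\Big(1-\frac{u_a}\tau\Big)\ge\frac1n\sum_{j\ne i}z_{ij}(\varphi_{ij}-3)\ge x_iL_i-3(x_i+\delta)=(L_i-3)_+^3-3\delta.\tag{10}$$

(i) Subtract a symmetric matrix $\Delta$ from the first argument of $\mathcal G$ and add it to the second. All $c_{ij}$ and all column norms stay fixed, while $\theta_i$ increases by $\bar d_i^T\Delta\bar d_i$. The chain rule gives (i).

(ii) The left side of (10) is at most $W_i\le1+\delta$, so $L_i\le5$. Since $\pi_{ij}^2+\pi_{ji}^2\ge1/2$,
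$$\sum_ab_a^q\le\sum_{i<j}\varphi_{ij}\le2n\sum_iL_i\le10n^2.$$
Call $a$ *heavy* if $b_a>e$. There are at most $10n^2e^{-q}=10m^2/256$ heavy indices.

For $U\in\mathbb R^{r\times d}$, move the first argument of $\mathcal G$ along the line with direction $\Delta=P_1^TU+U^TP_1$, and denote first derivatives by dots. Define $\mathcal L$ by the linear conditions
$$\bar d_i^T\Delta\bar d_i=0\ \text{ and }\ \dot L_i=0\quad\text{for all }i,\qquad\dot y_a=0\quad\text{for heavy }a.$$
The hypotheses force $m\ge16$, so the number of conditions is at most
$$2n+\frac{10m^2}{256}\le\frac{42m^2}{256}\le\frac{m^2-1}6\le\frac{2rk}3.$$

For $U\in\mathcal L$, the column norms, the $\theta_i$ and $R$ are constant along the line. Each $y_a$ is therefore affine, with slope
$$\dot y_a=s\,\big\langle P_1(\bar d_i\bar d_j^T+\bar d_j\bar d_i^T),U\big\rangle.$$
The terms containing $\dot L_i^2$ vanish, so
$$H_1[\Delta]=\sum_a\omega_a\frac{q+1}{u_a}\,\dot y_a^2.$$
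By (7), this is at most $\sum_a\langle V_a,U\rangle^2$, where $V_a=\sqrt{\kappa\omega_a}\,P_1(\bar d_i\bar d_j^T+\bar d_j\bar d_i^T)$. As $\|P_1\bar d_i\|\le1$, every vector $v$ satisfies
$$\|V_av\|^2\le2\kappa\omega_a\big(\langle\bar d_i,v\rangle^2+\langle\bar d_j,v\rangle^2\big).$$
Thus $\sum_aV_a^TV_a\preceq2\kappa B_0=\frac m3(3.9\,\sigma B_0)$.

(iii) Move the second argument of $\mathcal G$ in the direction $P_*^TP_*$, and put $\mu_*=\mu(P_*D)$. Then
$$\dot c_{ij}=\langle P_*\bar d_i,P_*\bar d_j\rangle-c_{ij}\frac{\lambda_i+\lambda_j}2,\qquad\dot\theta_i=(1-\theta_i)\lambda_i\le\lambda_i.$$
The inner product has absolute value at most $\mu_*(\lambda_i+\lambda_j)/2$, and $s\,c_{ij}\ge t-u_a-8\sigma$. Hence
$$\dot y_a\le\frac{\lambda_i+\lambda_j}2\,(\mu_*+16\sigma+u_a-t).$$
Multiply by $\omega_a$, sum, and group the terms by column. By (10), $\sum_{a\ni i}\omega_au_a\le\tau W_i+3\tau\delta$, where $\tau=10\sigma$. Finally, $\dot R\le\|P_*D\|_F^2-\frac12\sum_i\lambda_i$. Together these give (iii). $\blacksquare$

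**Proof of Theorem 2.** Lemma 2 applies with $\delta=0$. We claim that $S_2\succeq0$. If $\eta>0$, then $S_2-S_1-3.9\sigma B_0\succ0$ by (i), because $D$ has full row rank. The claim follows from Lemma 1 with $\xi=0$.

If $\eta=0$, let $\mathcal A=\{i:x_i>0\}$. For $i\in\mathcal A$ and $j\notin\mathcal A$, the equation $h_{ij}=0$ gives $\pi_{ij}=0$. Deleting the terms $(L_j-3)_+^3$ with $j\notin\mathcal A$ changes no first or second derivative at our point. With $t$ and $\pi$ fixed, what remains depends only on the vectors $Pd_i$ with $i\in\mathcal A$.

We may thus replace $\mathbb R^d$ by $E=\operatorname{span}\{d_i:i\in\mathcal A\}$. The proof of (ii) is unchanged, except that conditions involving other columns are omitted. By (10), $W_i>0$ for $i\in\mathcal A$, so $S_2-S_1-3.9\sigma B_0=0.1\sigma B_0$ is positive definite on $E$. Lemma 1 gives $S_2\succeq0$ on $E$, and $S_2$ vanishes on $E^\perp$. This proves the claim.

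Since $\sum_iW_i=2$, we have $\sum_i\lambda_iW_i/2\ge\min_i\lambda_i>0$. Part (iii) now gives
$$t\le\mu(P_*D)+26\sigma+\frac{\eta\|P_*D\|_F^2}{\min_i\lambda_i}.$$
If $\eta>0$, stationarity under scaling of $P$ gives $\|PD\|_F^2=n$, and so $\lambda_i\ge\|P_*d_i\|^2/n$. The theorem follows from $\mu(PD)<t$. $\blacksquare$

**Proof of Theorem 3.** Call a quantity *polynomial* if it is at most $\Gamma^C$ for an absolute constant $C$. Note that $q$ and $1/\tau$ are polynomial, and that $\tau\le10\sqrt{\ln m/m}<5$.

All three terms of (4) are nonnegative. On the set $\{F_\eta\le\Gamma\}$, the quantities $t$, $L_i$ and $\|Pd_i\|$ are therefore polynomial, and the $\|Pd_i\|$ are bounded away from zero. From $\varphi_{ij}\ge1$ and $\pi_{ij}^2+\pi_{ji}^2\ge1/2$, it follows that $|\pi_{ij}|$, $\varphi_{ij}$ and $1/u_a$ are polynomial. The set is thus compact, and the minimum is attained.

Fix $X$ in this set and move a distance at most $\varrho\le1/2$ in the norm $\|\cdot\|_X$. Each $P\bar d_i$ stays within $\varrho$ of a unit vector. The first three derivatives of each $u_a$ are therefore bounded by an absolute constant. For a suitable polynomial $1/\varrho$, each $u_a$ changes by a factor within $1\pm1/(2q)$, and each $b_a^q$ by a factor at most $2$.

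By the chain rule, there is a polynomial $\Lambda$ with the following property. The ball of radius $1/\Lambda$ about $X$ lies in the domain, and on it the Hessian has norm at most $\Lambda$ and is $\Lambda$-Lipschitz. By Taylor's theorem, a gradient step lowers $F_\eta$ by at least $\xi^2/(2\Lambda)$, and a curvature step lowers it by at least $\xi^3/(3\Lambda^2)$. This proves the bound on the number of steps.

At the final point, change coordinates in $\mathbb R^d$ so that $\sum_i\bar d_i\bar d_i^T=I$. The local norm on $U$ becomes the Frobenius norm. Moreover, $\|H_2\|$ is polynomial, because $\mathcal G$ depends on its second argument $Q_2$ only through the numbers $\bar d_i^TQ_2\bar d_j$, and $\|\bar d_i\|\le1$.

Put $\delta=\eta/20$. For $C_2$ large enough, the following hold.

- Conditions (9) hold. This follows from (8) and the bound $h_{ij}^2\le(x_i+x_j)\,|h_{ij}|\max(|\pi_{ij}|,|\pi_{ji}|)$.
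- $S_2\succeq-\delta I$, by Lemmas 1 and 2 with $\gamma=\eta/2$. Hence $\langle S_2,P_*^TP_*\rangle\ge-\delta\sum_i\lambda_i$.
- $\|PD\|_F^2\le2n$, because the derivative along $U=P$ equals $2\eta(\|PD\|_F^2-n)$ and is at most $\xi\sqrt n$.

Since $\delta+3\tau\delta/2\le\eta/2$, Lemma 2(iii) gives
$$\big(t-\mu(P_*D)-26\sigma\big)\sum_i\frac{\lambda_iW_i}2\le\eta\|P_*D\|_F^2.$$
The sum is at least $\frac12\min_i\lambda_i\ge\min_i\|P_*d_i\|^2/(4n)$. Since $\mu(PD)<t$, the bound follows. $\blacksquare$

**Proof of Theorem 4.** We have $J>t>\max_a\big|\|Pv_a\|^2-1\big|$, and $J\to\infty$ at the boundary of its domain. The sublevel sets are therefore compact, and the minimum is attained.

At an SOSP, put $u_a=t-y_a$, $b_a=\tau/u_a$ and $\omega_a=\partial J/\partial y_a=b_a^{q+1}/N$. Let $s_a$ be the sign in $a$. Stationarity in $t$ gives $\sum_a\omega_a=1$. The power mean inequality then gives $\sum_a\omega_au_a=\frac\tau N\sum_ab_a^q\le\tau$. Stationarity under scaling of $P$ gives $\sum_a\omega_a(y_a+s_a)=0$. Hence
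$$t\le\tau-\sum_a\omega_as_a\le\tau+1.\tag{11}$$
If $\tau>1$, then $t<2\tau=20\sigma$ and we are done. Otherwise $\|Pv_a\|^2\le1+t\le3$ for all $a$.

Put $B_0=\sum_a\omega_av_av_a^T\succ0$. Then $S_1=\sum_a\omega_as_av_av_a^T$ and $S_2=S_1+24\sigma B_0$. At most $Ne^{-q}\le m^2/256\le2rk/3$ indices have $b_a>e$. Define $\mathcal L$ by $\langle P_1v_av_a^T,U\rangle=0$ for these indices, and let $V_a=2\sqrt{\kappa\omega_a}\,P_1v_av_a^T$.

By (7), the Hessian inequality in Lemma 1(b) holds, and
$$\sum_aV_a^TV_a\preceq12\kappa B_0=\tfrac m3(23.4\,\sigma B_0).$$
Lemma 1 with $B=23.4\,\sigma B_0$ and $\xi=0$ gives $0\le\operatorname{tr}S_2=\sum_a\omega_as_a+24\sigma$. By (11), $t\le34\sigma$. $\blacksquare$

**Proof of Theorem 1.** Put
$$\alpha_1=\frac1{3n},\qquad\alpha_2=\frac{2\alpha_1}{n-2},\qquad\ell=\frac{1-\rho(\alpha_1+2\alpha_2)}3,\qquad x=\ell+\rho\alpha_2.$$
Since $n\ge4$ and $\rho<n$, we have $\ell>0$ and $0<x\le1/3$. Also $1-2x=\ell+\rho\alpha_1$.

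For an orthonormal basis $e_0,\dots,e_{m-1}$, let the columns of $M_\rho$ be the pairs
$$\sqrt x\,e_0\pm\sqrt{1-x}\,e_l,\qquad l=1,\dots,m-1.$$
Their inner products are $2x-1$ within a pair and $x$ across pairs. Thus $\mu(M_\rho)=1-2x\ge1/3$.

Let $V$ have zero diagonal, entries $-\alpha_1$ within pairs and entries $\alpha_2$ across pairs. Let $\Sigma$ be its sign matrix and $G=M_\rho^TM_\rho$. Then $\|V\|_1=1$ and $G-I=\ell\Sigma+\rho V$. It follows that $V$ attains the maximum in (2) at $M_\rho$.

Let $M$ be close to $M_\rho$ and have unit columns. Put $X=M^TM-G$, and let $Y$ be the component of $X$ orthogonal to $\Sigma$. Set $\rho'=\rho$ if $\rho>0$, and $\rho'=1$ if $\rho=0$. The matrix $V+Y/\rho'$ has sign matrix $\Sigma$ and $\ell_1$-norm one. Substituting it in (2) gives
$$f_\rho(M)-f_\rho(M_\rho)\ge\langle V,X\rangle+\frac{\|Y\|_F^2}{2\rho'}.\tag{12}$$

The kernel of $G$ consists of the vectors that are constant on pairs and sum to zero. If $\Pi$ is its orthogonal projector, then
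$$V=\alpha_1I-2(\alpha_1+\alpha_2)\Pi,\qquad\Sigma\Pi=-3\Pi.$$
The nonzero eigenvalues of $G$ are $2(1-x)$ and $nx=2(1-x)+(n-4)\ell$.

Write matrices in blocks along $\operatorname{range}G\oplus\ker G$. Since $M^TM$ has rank at most $m=\operatorname{rank}G$, we have $X_{22}=X_{21}(G_{11}+X_{11})^{-1}X_{12}$. Since $\Sigma_{12}=0$, we have $2\|X_{12}\|_F^2\le\|Y\|_F^2$. Using $\operatorname{tr}X=0$, we obtain as $X\to0$
$$\langle V,X\rangle=-2(\alpha_1+\alpha_2)\operatorname{tr}X_{22}\ge-(1+o(1))\frac{\alpha_1+\alpha_2}{2(1-x)}\|Y\|_F^2.$$

Now $1-x=2\ell+\rho(\alpha_1+\alpha_2)>\rho'(\alpha_1+\alpha_2)$. For small $X$, the right side of (12) is therefore positive unless $Y=0$. If $Y=0$, then $X$ is a multiple of $\Sigma$, so $X_{12}=0$ and hence $X_{22}=0$. As $\Sigma_{22}=-3I$, this forces $X=0$, and $M$ is an orthogonal transform of $M_\rho$. $\blacksquare$
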